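# In-Order Delivery Delay of Transport Layer Coding with Head-of-Line Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded transport protocols usually rely on acknowledgements that describe all of the outstanding data. We determine the best possible delay when an acknowledgement reveals only the first $m$ holes in the stream, $m=1$ being a cumulative acknowledgement. We assume a backlogged source, i.i.d. erasures of fixed probability, and a round-trip time of $T$ slots. The receiver counts a coded packet only toward prefixes that contain all of its source packets, which is no restriction for generation-based or sliding-window codes with generic coefficients. For large $T$ and $m\le\sqrt T$, the least mean in-order delay at efficiency $1-\delta$ has order $T$ if $\delta\ge T^{-1/2}$, order $(T/\delta)^{2/3}$ if $m^3/T^2\le\delta\le T^{-1/2}$, and order $(T/m)^2\big(1+\ln\frac{m^3}{\delta T^2}\big)$ for smaller $\delta$. For this receiver, the lower bound holds for every adaptive encoder, linear or not. A systematic generation-based code attains it.

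## I. Introduction

When data must be delivered in order, one lost packet holds up everything behind it. Cloud, Leith and Médard [1] showed that systematic coding with coded retransmissions removes much of this delay at a modest cost in rate. Their sender is well informed: for every generation in flight, it learns how many degrees of freedom (dofs) are missing. They point out that actual feedback often gives only part of the receiver's state, and they question whether earlier delay analyses carry over to such feedback or to full-duplex paths.

This paper asks how far the feedback can be reduced on a full-duplex path, and what is then the best trade-off between rate and delay. We consider *head-of-line feedback*, in which the sender learns the positions of the first $m$ holes and nothing else. The $j$th hole is the point beyond which the receiver is at least $j$ dofs short. In counting dofs, the receiver applies a coded packet only to prefixes that contain all of its source packets.

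Let $T$ be the round-trip time (RTT) in slots, which is also the bandwidth-delay product, and let $1-\delta$ be the required efficiency. Define

$$\mu=\max\{m,(\delta T^2)^{1/3}\},\qquad \Lambda=1+\ln\frac{\mu^3}{\delta T^2},\qquad \Psi=T+\frac{T^2}{\mu^2}\,\Lambda. \tag{1}$$

For i.i.d. erasures, large $T$ and $m\le\sqrt T$, we prove that the least mean in-order delay is $\Theta(\Psi)$. The constants depend only on the erasure probability.

Thus cumulative acknowledgements (ACKs) allow a delay of a bounded number of round trips exactly when $\delta=\Omega(T^{-1/2})$. Closer to capacity, the loss of the dof counts is expensive. At $\delta=1/T$ the best delay is $\Theta(T^{4/3})$, and at $\delta=1/T^2$ it is $\Theta(T^2)$. With complete feedback, selective repeat ARQ (SR-ARQ) has delay $\Theta(T\log T)$ even at $\delta=0$ [2].

Section II reviews earlier work, and Section III gives the model and the algorithm. Section IV collects the tools. The algorithm is analyzed in Section V and the lower bound is proved in Section VI. Section VII combines the two, and Section VIII concludes.

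## II. Related Work

Work on in-order delay has concentrated on senders that see either all of the relevant receiver state or none of it. Ghaderi and Towsley [2] give scaling laws for SR-ARQ and a coded variant with per-packet ACKs. Joshi, Kochman and Wornell [3] study complete feedback that arrives in blocks. Karzand et al. [4] analyze a streaming code without feedback. Garrido, Leith and Agüero [5] and Cohen et al. [6] schedule coded packets by predicting the receiver's state from delayed reports of its receptions. The cumulative feedback of Malak, Médard and Yeh [7] covers all correctly received packets of a small block, so it is richer than the cumulative ACK considered here.

The closest idea is the distinction drawn by Sundararajan, Shah and Médard [8] between acknowledging dofs and acknowledging decoded packets. They study its effect on the sender's queue in a broadcast with immediate feedback. We know of no earlier result that gives the optimal order of the in-order delay under delayed head-of-line feedback.

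Several of our ingredients have precedents. The generation structure and both performance measures are those of [1]. Placing a few checkpoints at which to ask whether a block has been decoded is a standard problem in incremental redundancy [9], [10]. Changing the channel law in a converse is the sphere-packing method; see [11] for its use in delay problems. Here the channel is made better rather than worse, in order to force wasted packets. Our counting along a chain of erasure patterns is in the spirit of Erdős's treatment of the Littlewood–Offord problem [12]. Proposition 7 is related to the analysis of go-back-N with repeated transmissions [13].

## III. Coding Algorithm and System Model

### A. Channel and Codes

The source packets $x_1,\dots,x_N$ are independent and uniform over a finite alphabet $\mathcal A$, and all are available at the start. In every slot $t$ the sender transmits one packet
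$$f_t(x_1,\dots,x_{b_t})\in\mathcal A .$$
We call $b_t\in\{1,\dots,N\}$ its *label*. The pair $(f_t,b_t)$ is known to the receiver. It may depend arbitrarily on a random seed and on the ACKs of slots up to $t-T$. Packets are erased independently with probability $\epsilon\in(0,1)$, and $p=1-\epsilon$. The letters $c$ and $C$ denote positive constants that depend only on $\epsilon$ and may change from line to line.

For a set $S$ of transmitted packets, let $r(S)$ be the joint entropy, in base $|\mathcal A|$, of the corresponding functions of the source. For a linear code this is the rank. Let $S_t(n)$ be the set of unerased packets from slots $1,\dots,t$ with label at most $n$. The lower bound uses only the following properties:

$$r(S_t(n))\le n,\qquad 0\le r(S')-r(S)\le|S'\setminus S|\quad\text{for }S\subseteq S'. \tag{2}$$

In particular, the *surplus* $\sigma(S)=|S|-r(S)$ is nonnegative and nondecreasing in $S$.

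### B. Receiver and Feedback

The *deficit* of the prefix of length $n$ is $\Delta_t(n)=n-r(S_t(n))$. Define
$$Z_t^{(j)}=\max\{0\le n\le N:\ \Delta_t(n)\le j\}.$$
After slot $t$ the receiver has delivered the first $K_t=Z_t^{(0)}$ source packets. The ACK of slot $t$ is
$$\big(Z_t^{(0)},\dots,Z_t^{(m-1)}\big).$$
Without coding, $Z_t^{(j-1)}+1$ is the position of the $j$th missing packet. We call $Z_t=Z_t^{(m-1)}$ the *frontier*. It is nondecreasing in $t$.

Two assumptions are built into this definition. First, an ACK is issued in every slot, or equivalently whenever its content changes. Its timing therefore does not reveal individual arrivals, as duplicate ACKs in TCP do. Second, a packet with label $b$ counts only toward prefixes of length at least $b$. Lemma 1 shows that this rule agrees with unrestricted Gaussian elimination for the usual network codes.

### C. Delay and Efficiency

Let $s_n$ be the first slot with $b_t\ge n$, and let $d_n$ be the first slot with $K_t\ge n$. As in [1], the delay of a packet runs from its first use by the sender to its delivery. It includes the transmission and one-way propagation times, which total $(T+1)/2$ slots. The mean delay and the efficiency of a scheme are

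$$\bar D=\frac{T+1}2+\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E[d_n-s_n],\qquad \eta=\liminf_{N\to\infty}\frac{N}{p\,\mathbb E[d_N]}.$$

By Wald's identity, $p\,\mathbb E[d_N]$ is the expected number of packets received. Let $D^*(T,m,\delta)$ be the infimum of $\bar D$ over all alphabets and all schemes with $\eta\ge1-\delta$.

### D. The Algorithm

Let $A\ge2$ be a large constant depending only on $\epsilon$. With $\mu,\Lambda,\Psi$ as in (1), set
$$k=\lceil A\Psi\rceil,\qquad h=\lceil\delta k/2\rceil,\qquad z=\sqrt{\Lambda/p^3},\qquad I=\lceil\sqrt k/\mu\rceil,$$
and define the checkpoints
$$v_i=\frac kp-\sqrt k\,\Big(z+\ln\frac Ii\Big),\qquad i=1,\dots,I.$$

The source is divided into generations of $k$ packets. Each is protected by a systematic maximum distance separable (MDS) code. An uncoded packet $x_n$ has label $n$, and a coded packet of generation $g$ has label $gk$. Generations are served one after another by Algorithm 1.

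To *wait* means to fill $T-1$ slots with the next unsent source packets, uncoded, and then to read the ACK of the slot that preceded them. From this ACK the sender computes $l$, the number of its entries that are smaller than $gk$.

> **Algorithm 1: Cycle for generation $g$**
>
> 1. Send, uncoded, the packets of generation $g$ that have not yet been sent. Wait.
> 2. For $i=1,\dots,I$: if $l>0$ and fewer than $\lfloor v_i\rfloor$ packets of the generation have been sent, send coded packets until that total is reached, and wait.
> 3. While $l>0$: send $\max\{l,h\}$ coded packets, and wait.

During this cycle, at most $n-gk$ transmitted packets have labels in $(gk,n]$. Hence $\Delta(n)\ge\Delta(gk)$ for $n\ge gk$, and so
$$l=\min\{\Delta(gk),m\}.$$
Earlier generations are complete, so $\Delta(gk)$ is the number of dofs missing from generation $g$.

## IV. Preliminaries

Besides Hoeffding's inequality and König's theorem, we use three published facts.

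- **Harris [14].** For finitely many independent bits, an increasing function $f$ and a decreasing function $g$ satisfy $\mathbb E[fg]\le\mathbb E[f]\,\mathbb E[g]$.
- **Kingman [15].** If $B_1=0$ and $B_{g+1}=(B_g+\xi_g)^+$, where the $\xi_g$ are i.i.d. with negative mean, then $\mathbb E[B_g]\le\operatorname{Var}(\xi_1)/(2|\mathbb E\xi_1|)$.
- **Kaas and Buhrman [16].** A binomial variable is at least the integer part of its mean with probability at least $1/2$.

We first justify the receiver model. Call a linear code a *generic window code* if each packet combines an interval of source packets ending at its label, and every submatrix of the coefficient matrix has the largest rank that its zero pattern allows. This is the large-field idealization of generation-based, overlapping and sliding-window random linear codes, systematic or not.

**Lemma 1.** *For a generic window code, let $V$ be the span of all received coefficient vectors, let $V_n$ be its subspace supported on the first $n$ coordinates, and let $\tilde\Delta(n)=n-\dim V_n$. Then $\tilde\Delta(n)=\min_{n'\ge n}\Delta(n')$. Consequently $\tilde\Delta$ and $\Delta$ give the same deliveries and the same ACKs.*

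*Proof.* The function $\tilde\Delta$ is nondecreasing and is at most $\Delta$, which gives one inequality.

For the other, note that $\dim V-\dim V_n$ is the rank of the columns beyond $n$. By König's theorem, the nonzero entries of these columns are covered by a set $\mathcal R$ of rows and a set $\mathcal C\subseteq(n,N]$ of columns with $|\mathcal R|+|\mathcal C|=\dim V-\dim V_n$. Take the largest $n'\ge n$ with $(n,n']\subseteq\mathcal C$. The interval of a row outside $\mathcal R$ avoids $n'+1$, so it lies either in $[1,n']$ or in $\mathcal C\setminus(n,n']$. Therefore
$$\dim V\le|\mathcal R|+r(S(n'))+|\mathcal C|-(n'-n),$$
which rearranges to $\tilde\Delta(n)\ge\Delta(n')$. ∎

We now return to arbitrary codes. Give the $j$th transmitted packet with label $b$ the *name* $(b,j)$. A *run* of a scheme is determined by the seed and by the *fate* of every name, received or erased. Each name is used at most once and is chosen before its fate is seen. Independent fates with success probability $p$ therefore reproduce the channel.

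Divide time into *frames* of $T$ slots, frame $i$ ending with slot $iT$. The *crossing frame* of label $b$ is
$$\tau_b=\min\{i\ge0:\ Z_{iT}\ge b\}.$$
To *replay* a run under other fates is to keep its transmissions fixed and recompute the receiver's states.

**Lemma 2.** *Consider two runs with the same seed and the same fates for all names with label below $b$. Suppose that every name received under the first assignment of fates is also received under the second. Then the two runs make the same transmissions through the crossing frame $\tau_b$ of the second. In particular, that crossing frame can be found by replaying the first run under the fates of the second.*

*Proof.* Suppose that the transmissions agree through slot $t$ and that $Z_t<b$ in the second run. For $n<b$, the sets $S_t(n)$ agree. For $n\ge b$, the deficit in the first run is at least that in the second, which exceeds $m-1$. Both runs thus have the same $Z_t$, the same $S_t(Z_t)$ and the same ACK. The transmissions in frame $i$ depend only on ACKs from earlier frames, so the claim follows by induction on the slot. ∎

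The last lemma turns a bound on the mean delay into a statement about most slots. Fix a scheme with
$$\eta\ge1-\delta,\qquad 0<\delta\le p\epsilon/144,\qquad \bar D<\infty. \tag{3}$$
Let $F=\lceil d_N/T\rceil$, and let $W=\sigma(S_{FT}(N))$. This is the number of packets received in the first $F$ frames, minus $N$. Let $a_t$ be the largest label used by slot $t$, and let $O_t=a_t-K_t$, so that $\sum_tO_t=\sum_n(d_n-s_n)$. Wald's identity gives $\mathbb EW=pT\,\mathbb EF-N$. Hence, for all large $N$,

$$T\,\mathbb EF\le\frac{2N}p,\qquad \mathbb EW\le3\delta N,\qquad \mathbb E\sum_tO_t\le\bar DN. \tag{4}$$

Set $L=\lceil288\bar D/(p^2\epsilon)\rceil$, and note that $L\ge T$. Call a slot *slow* if it lies in $[s_b,d_b+T)$ for some $b$ with $d_b-s_b\ge2L$.

**Lemma 3.** *Under (3) and (4), the expected number of slow slots is at most $\epsilon N/4$.*

*Proof.* Call slot $t$ *stalled* if $K_{t+L}<a_t$. This implies $t+L<d_N$. If $d_b-s_b\ge2L$, then every slot of $[s_b,d_b-L)$ is stalled. This interval and its shifts by $L$ and $2L$ cover $[s_b,d_b+T)$. So there are at most three slow slots per stalled slot.

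Let $R_t$ be the number of unerased slots in $(t,t+L]$, and write $\sigma_t=\sigma(S_t(N))$. Since $K_t\le r(S_t(N))\le a_t$, a stalled slot satisfies
$$R_t\le a_{t+L}-K_t+\sigma_{t+L}-\sigma_t\le O_t+O_{t+L}+\sigma_{t+L}-\sigma_t.$$
The sum of $R_t$ over stalled slots is thus at most $2\sum_tO_t+LW$. This bounds the number of stalled slots with $R_t\ge pL/2$.

For the remaining slots, $R_t$ is independent of the event $t\le d_N$, and Chebyshev's inequality gives $\Pr\{R_t<pL/2\}\le4/(pL)$. By (4) and $\bar D\ge1$, the expected number of stalled slots is at most
$$N\Big(\frac{4\bar D}{pL}+\frac{6\delta}p+\frac8{p^2L}\Big)\le\frac{\epsilon N}{12}.\qquad∎$$

## V. Efficiency and Expected Delay of the Algorithm

Assume $1\le m\le\sqrt T$ and $0<\delta\le1/2$. For now, suppose that each generation has an unlimited supply of MDS packets. This assumption is removed in Section V-C. In Sections V-A and V-B, the constants $C$ do not depend on $A$.

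Let $\nu$ be the number of packets of a generation sent up to and including its $k$th reception. It has mean $k/p$ and variance $k\epsilon/p^2$. Hoeffding's inequality gives

$$\Pr\{\nu\le k/p-y\sqrt k\}\le e^{-2p^3y^2},\qquad y\ge0. \tag{5}$$

Let $G=\nu+X$ be the total number of packets sent for the generation, and let $\rho$ be the number of waits in its cycle.

### A. Unneeded Transmissions

If $\nu=k$, then $X=0$. Otherwise there are two cases.

*Case 1: $\nu\le v_I$.* The cycle ends in step 2. Put $Y=(v_I-\nu)/\sqrt k$. If $v_{i-1}<\nu\le v_i$ for some $i\ge2$, then
$$X\le\sqrt k\,\ln\frac i{i-1}\le\frac{2\sqrt k}i,\qquad e^Y\ge\frac Ii\ge\frac{\sqrt k}{\mu i}.$$
If $\nu\le v_1$, then $X\le\sqrt k\,(Y-\ln I)\le\sqrt k\,e^Y/I$. In both situations $X\le2\mu e^Y$.

By (5), $\Pr\{Y\ge y\}\le e^{-2\Lambda}e^{-2p^3y^2}$ for $y\ge0$. The contribution of this case to $\mathbb EX$ is therefore at most
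$$C\mu e^{-\Lambda}\le C\,\frac{\delta T^2}{\mu^2}\le\frac{C\delta k}A.$$

*Case 2: $\nu>v_I$.* The cycle ends in step 3. At least $l\ge1$ of the $\max\{l,h\}$ packets in the last burst are needed, so $X\le h-1<\delta k/2$.

In all cases $G\le\max\{k/p,\ \nu+k\}$. For large $A$ we obtain

$$\mathbb EX\le\tfrac34\delta k,\qquad \mathbb E[G^2]\le Ck^2. \tag{6}$$

### B. Number of Waits

Write $\|\cdot\|$ for the root mean square. Steps 1 and 2 use at most $I+1$ waits. In step 3, the number of bursts of size at least $\mu$ is at most $1+(\nu-\lfloor v_I\rfloor)^+/\mu$. This quantity has root mean square at most $1+C\sqrt{k\Lambda}/\mu$.

It remains to count bursts of size below $\mu$. We have
$$h\ge\frac{\delta T^2}{\mu^2}=\mu e^{1-\Lambda}.$$
So these bursts occur only when $\Lambda>1$, in which case $\mu=m$. From the first of them onward, the deficit $\Delta=\Delta(gk)$ is below $m$ and $l=\Delta$. Every burst then has at least $\Delta$ packets, and so multiplies the expected deficit by at most $\epsilon$. After $j$ such bursts,
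$$\Pr\{\Delta>ph\}\le\frac{m\epsilon^j}{ph}\le\frac{e^\Lambda\epsilon^j}p.$$
Once $\Delta\le ph$, each burst completes the generation with probability at least $1/2$ by [16]. The number of these bursts thus has root mean square at most $C\Lambda$. Altogether,
$$\|\rho\|\le C\big(\Lambda+\sqrt{k\Lambda}/\mu\big).$$

Either $\Lambda=1$ or $\mu=m\le\sqrt T$, so $T\Lambda\le\Psi\le k/A$. Also $T\sqrt{k\Lambda}/\mu\le\sqrt{k\Psi}\le k/\sqrt A$. For large $A$, therefore,

$$T\|\rho\|\le k/2. \tag{7}$$

### C. Expected Delay

Fix such an $A$. The pairs $(G_g,\rho_g)$ are i.i.d., because each depends only on the fates of the packets of generation $g$. Let $J_g=(T-1)\rho_g$ be the number of source packets sent during the waits of cycle $g$. Let $B_g$ be the number of source packets beyond generation $g$ that have been sent when this cycle begins. Then $B_1=0$ and
$$B_{g+1}=(B_g+J_g-k)^+.$$
Kingman's bound and (7) give $\mathbb EB_g\le k/4$.

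The first $n$ cycles take $\sum_{g\le n}G_g+B_n+J_n$ slots, so
$$\eta\ge\frac k{k+p\,\mathbb EX}\ge1-\tfrac34\delta.$$
Cycle $g$ lasts at most $G_g+J_g$ slots. During it, at most $k+B_g+J_g$ source packets have been sent but not delivered. Since $B_g$ is independent of $(G_g,J_g)$, (6) and (7) show that the cycle contributes at most $Ck^2$ to $\sum_n\mathbb E[d_n-s_n]$. Hence $\bar D\le Ck$.

Two details remain. At the end of the source, waits are filled with constant packets of label 1, and a final incomplete generation is sent by stop-and-wait. The expected cost is bounded independently of $N$.

For a finite alphabet, use a systematic Reed–Solomon code of length $q$ over $\mathbb F_q$. If a burst would exhaust the code, the sender instead repeats the first packet reported as undelivered until the generation is acknowledged. This happens with probability at most $Ck^2/q^2$, and its duration then has second moment at most $Ck^2T^2$. It does not increase $\rho$, and its effect on $\mathbb EG$ and $\mathbb E[G^2]$ vanishes as $q\to\infty$. We have proved the following.

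**Theorem 4.** *For $1\le m\le\sqrt T$ and $0<\delta\le1/2$, Algorithm 1 over a sufficiently large field has $\eta\ge1-\delta$ and $\bar D\le C\Psi$.*

## VI. A Lower Bound on the Expected Delay

Suppose that the packets beyond some point in the stream are slightly more likely to arrive. The sender cannot notice this until the frontier reaches that point. We show that the extra arrivals then often turn into surplus. If the delay is small, few packets are involved, so the same event is not too rare on the true channel.

Fix a scheme satisfying (3), and take $N\ge m$ large enough for (4). Fix an integer $u$ with
$$m\le u\le\frac{p\epsilon T}{16},\qquad\text{and let}\qquad\beta=\frac{16u}{pT}\le\epsilon.$$
In any run, define the *waste* of frame $i$ as
$$w_i=\sigma\big(S_{iT}(Z_{iT})\big)-\sigma\big(S_{(i-1)T}(Z_{(i-1)T})\big).$$
Then $w_i\ge0$ and $\sum_{i\le F}w_i=W$.

For a name $\alpha$ with label $b$, define two events:

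- $\mathcal B_\alpha$: the packet $\alpha$ is sent no later than frame $\tau_b$.
- $\mathcal E_\alpha$: the event $\mathcal B_\alpha$ holds, $\tau_bT<s_b+3L$, and $w_{\tau_b}\ge u$.

### A. A Chain of Better Channels

Order the names lexicographically, and attach to each name $\gamma$ an independent variable $U_\gamma$, uniform on $[0,1]$. In the *base run*, $\gamma$ is received if $U_\gamma\le p$. Call $\gamma$ a *bonus* name if $p<U_\gamma\le p+\beta$.

The *$\alpha$-run* has the same seed and fates as the base run, except that all bonus names $\gamma\ge\alpha$ are also received. Write $P$ for the law of the base run and $Q_\alpha$ for that of the $\alpha$-run. Below, $F$, $d_b$ and slow slots refer to the base run.

For $\alpha$ with label $b$, let $\tau(\alpha)$ be the value of $\tau_b$ in the $\alpha$-run. By Lemma 2, the $\alpha$-run makes the same transmissions as the base run through frame $\tau(\alpha)$, and $\tau(\alpha)$ can be found by replaying the base run. In this replay, increasing $\alpha$ removes receptions and does not lower $b$. Therefore

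$$\alpha\le\alpha'\ \Longrightarrow\ \tau(\alpha)\le\tau(\alpha'),\qquad\text{and}\qquad\tau(\alpha)\le\lceil d_b/T\rceil\le F. \tag{8}$$

### B. Timely Packets

Call $\alpha$ *timely* if the base run sends it no later than frame $\tau(\alpha)$. We claim that at least $N-2mF$ names are timely.

Set $n_0=m-1$. While $n_{j-1}<N$, let $\gamma_j=(n_{j-1}+1,\,1)$ and $i_j=\tau(\gamma_j)$. Let $n_j>n_{j-1}$ be the frontier of the $\gamma_j$-run at the end of frame $i_j$. At that moment, in that run,
$$r(S(n_j))\ge n_j-(m-1),\qquad r(S(n_{j-1}))\le n_{j-1}.$$
By (2), at least $n_j-n_{j-1}-(m-1)$ packets with labels in $(n_{j-1},n_j]$ have been sent by the end of frame $i_j$. Their names are at least $\gamma_j$, so they are timely by (8).

We have $i_1\ge1$ because $Z_0=m-1$. We also have $i_{j+1}>i_j$, because the replay for $\gamma_{j+1}$ has frontier at most $n_j$ at the end of frame $i_j$. So there are at most $F$ steps. Summing over them gives at least $N-(m-1)(F+1)\ge N-2mF$ timely names, as claimed. By (4) and $m\le pT/16$, their expected number is at least $3N/4$.

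Now consider the packet $\alpha$ sent in a given slot of frame $i$ of the base run. It is timely exactly when its replay has not reached its label after $i-1$ frames. Both the name $\alpha$ and this condition are determined by the seed and the variables $U_\gamma$ of packets sent earlier. Given these, $U_\alpha$ is still uniform. Hence

$$\mathbb E\,\#\{\text{timely bonus names}\}\ge\tfrac34\beta N. \tag{9}$$

### C. Waste on the Better Channels

We discard two groups of timely bonus names.

First, for each $i\le F$, discard the $2u$ largest with $\tau(\alpha)=i$, or all of them if there are fewer. The expected number discarded is at most $2u\,\mathbb EF\le\beta N/4$.

Second, discard those sent in slow slots. Given the base run, each erased packet is a bonus packet with probability $\beta/\epsilon$. By Lemma 3, the expected number discarded is again at most $\beta N/4$.

By (9), at least $\beta N/4$ names remain on average. Let $\alpha$ be one of them, with label $b$ and $\tau(\alpha)=i$. We show that $\mathcal E_\alpha$ holds in the $\alpha$-run.

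Since $\alpha$ is timely, $\mathcal B_\alpha$ holds in that run, and $s_b$ is the same as in the base run. By (8), the slot of $\alpha$ lies in $[s_b,d_b+T)$. It is not slow, so $d_b-s_b<2L$, and
$$iT<d_b+T<s_b+3L.$$

It remains to bound the waste. There are timely bonus names $\alpha=\alpha_0<\alpha_1<\dots<\alpha_{2u}$, all with $\tau(\alpha_j)=i$. The $\alpha$-run and the $\alpha_{2u}$-run make the same transmissions through frame $i$. Let $n$ be the frontier of the $\alpha_{2u}$-run at the end of that frame. It is at least the label of every $\alpha_j$. Let $S$ and $S'$ be the sets $S_{iT}(n)$ in the $\alpha$-run and the $\alpha_{2u}$-run, respectively.

Then $S'\subseteq S$, and $S\setminus S'$ contains $\alpha_0,\dots,\alpha_{2u-1}$. Also $r(S)\le n$ and $r(S')\ge n-(m-1)$. Thus
$$\sigma(S)-\sigma(S')\ge2u-(m-1)\ge u.$$
In the $\alpha$-run, $Z_{iT}\ge n$, so $S_{iT}(Z_{iT})\supseteq S$. In the same run $Z_{(i-1)T}<b$. Names with label below $b$ have the same fates in both runs, so $S_{(i-1)T}(Z_{(i-1)T})\subseteq S'$. Monotonicity of $\sigma$ gives $w_i\ge u$, and $\mathcal E_\alpha$ holds.

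For a fixed name $\alpha$, the $\alpha$-run depends on $U_\alpha$ only through the event $U_\alpha\le p+\beta$. Given that run, $\alpha$ is therefore a bonus name with probability at most $\beta/p$. It follows that $\beta N/4\le(\beta/p)\sum_\alpha Q_\alpha(\mathcal E_\alpha)$, that is,

$$\sum_\alpha Q_\alpha(\mathcal E_\alpha)\ge\frac{pN}4. \tag{10}$$

### D. Waste on the True Channel

Fix $\alpha=(b,j)$. Condition on the seed and on the fates of all names with label below $b$, and call this information $\mathcal G$. It has the same law under $P$ and $Q_\alpha$. It determines a *reference run*, in which every name with label at least $b$ is erased. By Lemma 2, whatever the remaining fates are, the actual run makes the transmissions of the reference run through its own crossing frame $\tau_b$.

This has two consequences.

1. Let $H$ be the set of names $\gamma\ge\alpha$ that the reference run sends in its slots $[s_b,s_b+3L)$, with $H$ empty if $s_b=\infty$. Then $|H|\le3L$, and $\mathcal E_\alpha$ does not depend on the fate of any name $\gamma\ge\alpha$ outside $H$.
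2. If the reference run never sends $\alpha$, then $\mathcal B_\alpha$ is empty. If it sends $\alpha$ in frame $i$, then $\mathcal B_\alpha$ says that the replay of its first $i-1$ frames has frontier below $b$. This is a decreasing event in finitely many receptions.

Let $\xi_\gamma$ indicate that $\gamma$ is received. The likelihood ratio of $Q_\alpha$ to $P$ on $H$ is
$$\phi=\prod_{\gamma\in H}\Big(\frac{p+\beta}p\Big)^{\xi_\gamma}\Big(\frac{\epsilon-\beta}\epsilon\Big)^{1-\xi_\gamma}.$$
It is increasing in the receptions, and
$$\mathbb E_P[\phi^2\mid\mathcal G]=\Big(1+\frac{\beta^2}{p\epsilon}\Big)^{|H|}\le\chi,\qquad\text{where }\ \chi=\exp\frac{3L\beta^2}{p\epsilon}.$$
Since $\mathcal E_\alpha\subseteq\mathcal B_\alpha$, the Cauchy–Schwarz and Harris inequalities give
$$Q_\alpha(\mathcal E_\alpha\mid\mathcal G)^2\le P(\mathcal E_\alpha\mid\mathcal G)\;\mathbb E_P[\phi^2\mathbf 1_{\mathcal B_\alpha}\mid\mathcal G]\le\chi\,P(\mathcal E_\alpha\mid\mathcal G)\,P(\mathcal B_\alpha\mid\mathcal G).$$
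Take square roots, average over $\mathcal G$, sum over $\alpha$, and apply Cauchy–Schwarz again:

$$\Big(\sum_\alpha Q_\alpha(\mathcal E_\alpha)\Big)^2\le\chi\,\sum_\alpha P(\mathcal E_\alpha)\,\sum_\alpha P(\mathcal B_\alpha). \tag{11}$$

In the base run, $\mathcal B_\alpha$ holds for at most $TF$ names. If $\mathcal E_\alpha$ holds with $\tau_b=i$, then $\alpha$ was sent in one of the $3L$ slots ending at $iT$, and $w_i\ge u$. At most $W/u$ of the first $F$ frames have this much waste, so $\mathcal E_\alpha$ holds for at most $3LW/u$ names. Substituting (4) and (10) into (11) gives
$$\frac{p^2N^2}{16}\le\chi\cdot\frac{9L\delta N}u\cdot\frac{2N}p.$$
Equivalently,
$$\delta L\ge\frac{p^3u}{288}\exp\Big(-\frac{768\,u^2L}{p^3\epsilon T^2}\Big).$$
Since $L\le C\bar D$, we have the following.

**Theorem 5.** *In the model of Section III, let a scheme have finite mean delay $\bar D$ and efficiency at least $1-\delta$, where $0<\delta\le p\epsilon/144$. Then, for every integer $u$ with $m\le u\le p\epsilon T/16$,*

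$$\delta\bar D\ \ge\ c\,u\,\exp\Big(-C\,\frac{u^2\bar D}{T^2}\Big). \tag{12}$$

*In particular, if $m\le p\epsilon T/16$, no scheme has both efficiency $1$ and finite mean delay.*

The content of the ACKs entered the proof only through Lemma 2. The theorem therefore remains true if each ACK also lists $S_t(Z_t)$, that is, every received packet with label at most the frontier.

## VII. Rate-Delay Trade-Off

### A. The Optimal Delay

We now solve (12) for $\bar D$, with $c$ and $C$ fixed as in Theorem 5. Let $m\le\sqrt T$. If $\mu>\sqrt T$, then $\Lambda=1$ and $\Psi\le2T\le4\bar D$.

Otherwise $\delta\le T^{-1/2}$. Choose a constant $M\ge1$ with $cM^3\ge e$, and take $u=\lceil M\mu\rceil$. For large $T$, the hypotheses of Theorem 5 hold. With $y=u^2\bar D/T^2$, inequality (12) gives
$$e^{(C+1)y}\ge ye^{Cy}\ge\frac{cu^3}{\delta T^2}\ge e^\Lambda.$$
Hence $\bar D\ge\Lambda T^2/\big(4M^2(C+1)\mu^2\big)$. Together with $\bar D\ge T/2$ and Theorem 4, this proves the main result.

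**Theorem 6.** *For each $\epsilon\in(0,1)$ there are positive constants $c_\epsilon$, $C_\epsilon$ and $T_\epsilon$ such that, in the model of Section III,*
$$c_\epsilon\Psi\le D^*(T,m,\delta)\le C_\epsilon\Psi$$
*for all $T\ge T_\epsilon$, $1\le m\le\sqrt T$ and $0<\delta\le1/2$.*

The three regimes are as follows.

| Loss of efficiency | Order of $D^*$ |
|---|---|
| $T^{-1/2}\le\delta\le1/2$ | $T$ |
| $m^3/T^2\le\delta\le T^{-1/2}$ | $(T/\delta)^{2/3}$ |
| $0<\delta\le m^3/T^2$ | $(T/m)^2\big(1+\ln\frac{m^3}{\delta T^2}\big)$ |

### B. Selecting the Number of Reported Holes

The middle regime does not involve $m$. Reporting up to $(\delta T^2)^{1/3}$ holes thus improves on a cumulative ACK by at most a constant factor. Beyond that point the delay falls as $m^{-2}$, apart from the logarithm. With $m=\lfloor\sqrt T\rfloor$, any polynomially small $\delta$ is achieved with delay $O(T\log T)$, the order that SR-ARQ attains with complete feedback. Coding is necessary for this.

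**Proposition 7.** *If $m<T$ and every transmitted packet is an uncoded copy of $x_{b_t}$, then, whatever the delay,*
$$\eta\le\frac{\ln(e/\epsilon)}{p\ln(T/m)}.$$

*Proof.* We may assume $\eta>0$. Let $c_n$ be the number of copies of $x_n$ sent through frame $\tau_{n-1}$. Without coding, $\Delta_t$ is nondecreasing. So whether $Z_t<n-1$, and the ACK while this is so, depend only on the fates of names with label below $n$. Thus $c_n$ is independent of the fates of the copies of $x_n$, and $x_n$ is missing at the end of frame $\tau_{n-1}$ with probability $\mathbb E[\epsilon^{c_n}]$.

The indices with $\tau_{n-1}=i$ satisfy $n\le Z_{iT}+1$, so at most $m$ of these packets are missing at the end of frame $i$. Hence $\sum_n\mathbb E[\epsilon^{c_n}]\le m(\mathbb EF+1)$, while $\sum_nc_n\le TF$. Apply Jensen's inequality and let $N\to\infty$ along a subsequence attaining $\eta$. With $y=1/(p\eta)$, this gives $\epsilon^y\le my/T$. Therefore $(e/\epsilon)^y\ge T/m$. ∎

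## VIII. Conclusion

We determined, up to constants, the trade-off between efficiency and mean in-order delay when ACKs report only the first $m\le\sqrt T$ holes. The systematic, generation-based design of [1] is order-optimal in this setting once its generation size and retransmission rule are changed. Sliding windows, and nonlinear codes used with the same receiver, gain at most a constant factor. Near capacity, the feedback itself limits the delay, and cumulative ACKs can be polynomially worse than complete feedback.

The constants have not been optimized. The lower bound does not cover receivers that exploit specially structured codes to extract early source packets from combinations involving later, undelivered ones. The best delay for such receivers, and for correlated erasures, remains open.
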